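\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\newcommand{\pp}[1]{\lfloor #1\rfloor_+}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Short proofs of the combinatorial threshold-linear limit and activity bounds for clustered, inhibition-stabilized networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Combinatorial threshold-linear networks (CTLNs) tie the dynamics of a circuit to a directed graph. Lienkaemper and Ocker argued that the CTLN is the mean-field theory of a clustered nonlinear Hawkes network with fast inhibition. Here, we give an elementary, self-contained proof. We assume their sign and balance conditions on the weights, nonnegative input to the inhibitory population, and positive net drive. Convergence holds on bounded time intervals, from voltages that are initially equal within each population, with the large-population limit taken first. The proof needs neither a coupling nor singular perturbation theory. We also shorten the proofs of their two propositions on the excitatory-inhibitory rate model, after a necessary correction to the bounds on the inhibitory rate. Below an explicit inhibitory timescale, the inhibitory rate and the input to the inhibitory population are trapped in one and the same interval. This gives an invariant region with the CTLN activity bounds, which every nonnegative trajectory enters. On that region, a rescaling gives the paradoxical effect for stimuli that keep the net drive positive.
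\end{abstract}

\maketitle

\section{Introduction}

Rate models are the usual tool for explaining how the wiring of a neural circuit shapes its activity. Their predictions apply to spiking neurons only as far as the passage from spikes to rates can be justified. Two bodies of theory bear on this question for clustered networks.

The first concerns large networks of point processes. Mean-field limits of nonlinear Hawkes processes are known for complete graphs \cite{dfh,prs}, for several populations \cite{dl}, and for random graphs \cite{an,stiefel}. They are commonly proved by coupling the network to independent Poisson processes.

The second concerns small networks with prescribed connectivity. In the combinatorial threshold-linear network (CTLN), graph rules constrain the fixed points, and simple graphs produce a wide range of attractors \cite{cgm,mdic}. The total activity of a CTLN is eventually confined to an interval that does not depend on the graph \cite{thesis}.

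Lienkaemper and Ocker \cite{lo} joined the two theories. Their main result is that a clustered Hawkes network with shared inhibition becomes a CTLN when the clusters are large and inhibition is fast. They take the first limit heuristically, with reference to theorems on similar models, and the second by formal substitution. Completing this with standard tools would call for a propagation-of-chaos theorem followed by a theorem of Tikhonov type \cite{khalil}. They then prove two propositions for small but nonzero inhibitory timescales: the excitatory-inhibitory rate model has an invariant region obeying the CTLN activity bounds, and on that region it responds paradoxically to stimulation. Their region has six faces to check. It is built from the bound in \cite{thesis} by continuity and compactness. We know of no other proof of these propositions.

In this paper, we prove the limit and both propositions directly. The large-population limit is a routine mean-square estimate. The simplifications come from two observations. First, apart from a short transient, the mean-field equation differs from the CTLN by a small total derivative, so one integration removes the fast variable. Second, the invariant region is best described by the inhibitory rate and the inhibitory \emph{input}. In those coordinates it is a square, and its invariance comes down to the sign of one derivative. No result of \cite{lo} or \cite{thesis} is used.

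\section{Results}

\subsection{A balance condition links the clustered network to a CTLN}
\label{sec:model}

We use the model of \cite{lo}. There are $n$ excitatory clusters $\alpha\in[n]$ and one inhibitory population $\alpha=I$. Population $\alpha$ has $N_\alpha$ neurons, $N=\min_\alpha N_\alpha$, and neuron $i$ belongs to population $\alpha(i)$. Its spike count $s_i$ has intensity $\pp{V_i(t-)}$, where $\pp{v}=\max(v,0)$, and
\begin{equation}
\tau_{\alpha(i)}\,dV_i=(b_{\alpha(i)}-V_i)\,dt+\sum_jJ_{ij}\,ds_j .
\label{eq:spk}
\end{equation}
No two neurons spike simultaneously. The excitatory clusters share a time constant $\tau_E$ and a constant input $b_E$. We measure time in units of $\tau_E$ and rates in units of $1/\tau_E$, so that $\tau_E=1$, and we write $\tau=\tau_I$.

For $i\in\alpha$ and $j\in\beta$, the weight $J_{ij}$ equals $\bar J_{\alpha\beta}/(p_{\alpha\beta}N_\beta)$ with a fixed probability $p_{\alpha\beta}>0$ and is zero otherwise, independently over pairs $(i,j)$. Among excitatory clusters, $\bar J_{\alpha\beta}$ is $\bar J_{EE}^{\circlearrowleft}$ if $\alpha=\beta$. Otherwise it is $\bar J_{EE}^{\to}$ or $\bar J_{EE}^{\not\to}$, according to whether $\beta\to\alpha$ in a directed graph $G$. The remaining mean weights are $\bar J_{IE}>0$, $\bar J_{EI}<0$ and $\bar J_{II}<0$. We abbreviate
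\begin{gather*}
\gamma=-\bar J_{II},\qquad g=1+\gamma,\\
a=-\bar J_{EI}\bar J_{IE}/g,\qquad \theta=b_E+\bar J_{EI}b_I/g .
\end{gather*}
Throughout, we assume the following conditions from \cite{lo}:
\begin{equation}
\begin{gathered}
\bar J_{EE}^{\circlearrowleft}=a,\qquad \bar J_{EE}^{\to}=a-1+\epsilon,\\
\bar J_{EE}^{\not\to}=a-1-\delta\ge0,\\
0<\epsilon<1,\quad \delta>0,\quad b_I\ge0,\quad\theta>0 .
\end{gathered}
\label{eq:H}
\end{equation}
The further condition $(1-\epsilon)(1+\delta)>1$ imposed there is not needed.

The excitatory block of $\bar J$ is thus $W+a\one\one^{\top}$, where $W$ is the CTLN matrix of $G$. It has zero diagonal, entries $-1+\epsilon$ on edges, and entries $-1-\delta$ elsewhere. The CTLN and its voltage form are
\begin{align}
\dot X&=-X+\pp{WX+\theta\one},\label{eq:ctln}\\
\dot u&=F(u):=-u+W\pp{u}+\theta\one.\label{eq:u}
\end{align}
If $X$ solves Eq.~\eqref{eq:ctln}, differentiation shows that $u=WX+\theta\one$ solves Eq.~\eqref{eq:u} \cite{beer,mf}. For invertible $W$ this map is a conjugacy.

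\subsection{The spiking network converges to the CTLN on bounded time intervals}

The main result of \cite{lo} takes the following quantitative form.

\begin{thm}
\label{thm:main}
Assume Eq.~\eqref{eq:H}. Fix $T>0$ and $v^0\in\mathbb R^{n+1}$, let $V_i(0)=v^0_{\alpha(i)}$, and let $u$ solve Eq.~\eqref{eq:u} with $u(0)=(v^0_1,\dots,v^0_n)$. For every $\tau>0$ and every excitatory neuron $i$,
\begin{equation*}
\Big(\E\sup_{t\le T}|V_i(t)-u_{\alpha(i)}(t)|^2\Big)^{1/2}\le \frac{C_\tau}{\sqrt N}+C\tau .
\end{equation*}
The expectation is over both weights and spikes. Neither constant depends on $i$ or on the population sizes, and $C$ does not depend on $\tau$.
\end{thm}

The error therefore vanishes as $N\to\infty$ and then $\tau\to0$. If $u(0)=WX(0)+\theta\one$, the firing rate $\pp{V_i}$ of each neuron in cluster $\alpha$ converges to $\pp{u_\alpha}=X_\alpha+\dot X_\alpha$. Its low-pass filter with time constant $1$, started at $X_\alpha(0)$, converges to the CTLN variable $X_\alpha$ itself.

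The two error terms measure the distance to the mean-field equation
\begin{equation}
\tau_\alpha\dot v_\alpha=-v_\alpha+\sum_{\beta}\bar J_{\alpha\beta}\pp{v_\beta}+b_\alpha,\quad v(0)=v^0,
\label{eq:v}
\end{equation}
in which $\alpha$ and $\beta$ run over all $n+1$ populations. Appendix~\ref{app:N} compares $V$ with $v$, and Appendix~\ref{app:tau} compares $v$ with $u$. For the second comparison we never show that inhibition tracks its equilibrium. Its deviation enters as a multiple of $\tau\dot v_I$, whose integral is of order $\tau$ as soon as $v_I$ is bounded.

\subsection{Fast inhibition traps the inhibitory rate and input in one interval}

The two propositions of \cite{lo} concern the excitatory-inhibitory threshold-linear network (EI-TLN),
\begin{equation}
\tau_\alpha\dot x_\alpha=-x_\alpha+\pp{y_\alpha},\quad y_\alpha=\sum_\beta\bar J_{\alpha\beta}x_\beta+b_\alpha .
\label{eq:x}
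\end{equation}
Write $x_E=(x_1,\dots,x_n)$ and $S=x_1+\dots+x_n$. The CTLN bounds on total activity are
\begin{equation*}
m=\frac{\theta}{1+\delta},\qquad M=\frac{\theta}{1-\epsilon}.
\end{equation*}
The steady inhibitory rates that correspond to $S\in(m,M)$ fill the open interval
\begin{equation*}
\mathcal I=\Big(\frac{\bar J_{IE}m+b_I}{g},\ \frac{\bar J_{IE}M+b_I}{g}\Big).
\end{equation*}
Proposition 1 of \cite{lo} asserts that, for small $\tau$, there is a forward-invariant subset of $B\cap T_I^+$, where\footnote{The interval for $x_I$ printed in \cite{lo} omits the shift $b_I/g$, so it agrees with $\mathcal I$ when $b_I=0$. The shift is necessary. If $S>m$ for all time, then $\liminf x_I\ge(\bar J_{IE}m+b_I)/g$, which exceeds the printed upper bound once $b_I>\bar J_{IE}(M-m)$. The proof in \cite{lo} uses the shifted box, since it has the inhibitory nullcline pass through two corners.}
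\begin{align*}
B&=\{x\ge0: m<S<M,\ x_I\in\mathcal I\},\\
T_I^+&=\{x: y_I\ge0\}.
\end{align*}
We show in Appendix~\ref{app:box} that one can take
\begin{equation}
A=\{x\ge0:\ x_I\in\mathcal I,\ y_I\in\mathcal I\}
\label{eq:A}
\end{equation}
whenever
\begin{equation}
\tau\le\tau^*:=\frac{\gamma}{n\,[\,a+(1+\delta)\gamma\,]} .
\label{eq:tau}
\end{equation}
The set $A$ is open relative to the orthant and contains every point of $B$ on the inhibitory nullcline. The threshold $\tau^*$ depends on neither the edges of $G$ nor the inputs.

The same computation handles arbitrary nonnegative initial rates (Appendix~\ref{app:global}). For $\tau\le\tau^*$, every such trajectory enters $A$, and on bounded time intervals it stays within $O(\tau)$ of the CTLN trajectory.

\subsection{The paradoxical effect is a change of scale}

After a shift of $x_I$, the dynamics on $A$ depend on the inputs only through $\theta$ and are positively homogeneous. Raising $b_I$ lowers $\theta$. As long as $\theta$ stays positive, this shrinks each trajectory in $A$ by a fixed factor, and the bound $x_I\in\mathcal I$ forces the inhibitory rate to fall at every instant. This is Proposition 2 of \cite{lo}, and we prove it in Appendix~\ref{app:paradox}. Because $A$ absorbs all nonnegative trajectories when $\tau\le\tau^*$, the conclusion applies to every attractor.

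\section{Discussion}

We proved that the CTLN describes large clustered Hawkes networks with fast inhibition over bounded times, under the conditions \eqref{eq:H}. We also recovered the activity bounds and the paradoxical response of the EI-TLN. The models, the limiting statement, the two propositions and the rescaling map are due to Lienkaemper and Ocker \cite{lo}. What we add is the shorter route, together with the error bounds, the explicit $A$ and $\tau^*$, and the absorbing property of $A$.

The techniques have precedents. The martingale estimate in Appendix~\ref{app:N} is in the tradition of Kurtz \cite{kurtz}, and mean-square Gronwall estimates on Hawkes intensities appear in \cite{prs}. We claim no novelty for that step. Integrating a term of the form $\tau\dot v$ is the classical device for the small-mass limit of Langevin dynamics \cite{nelson}. Our estimate of $\dot S$ extends the CTLN bound of \cite{thesis} to the case where inhibition lags. Above threshold $y_I=x_I+\tau\dot x_I$, so $A$ constrains a quantity together with its linear extrapolation, as exponential barrier functions do in control theory \cite{ns}. In related work, Curto matches the fixed points of excitatory-inhibitory networks with those of generalized CTLNs \cite{curto}, and Nozari and Cort\'es reduce layered threshold-linear networks by singular perturbation \cite{nc}.

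Our constant $C_\tau$ is not uniform as $\tau\to0$, so we take the limits in the same order as \cite{lo}. Convergence on bounded intervals does not by itself show that a given CTLN attractor persists, and we make no such claim. The threshold $\tau^*$ is sufficient and need not be optimal. The bifurcations found numerically in \cite{lo} for slow inhibition are outside our scope.

\onecolumngrid
\appendix
\section{Methods}

The assumptions of Section~\ref{sec:model} are in force throughout. All the differential equations have globally Lipschitz right-hand sides, so their solutions are unique and exist for all time. Constants may change from line to line.

\subsection{The limit of large populations}
\label{app:N}

We compare each voltage directly with its deterministic limit. We use only that the $J_{ij}$ are independent, with mean $\bar J_{\alpha(i)\alpha(j)}/N_{\alpha(j)}$ and with $|J_{ij}|\le K/N_{\alpha(j)}$ for a constant $K$.

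\begin{prop}
\label{prop:N}
Let $V$ and $v$ solve Eqs.~\eqref{eq:spk} and \eqref{eq:v} with $V_i(0)=v^0_{\alpha(i)}$, and put $D_i=V_i-v_{\alpha(i)}$. For each $T$ and $\tau$ there is a constant $C_\tau$, independent of the population sizes, such that $\E\sup_{t\le T}D_i(t)^2\le C_\tau/N$ for all $i$.
\end{prop}

\begin{proof}
Let $\rho(t)=\max_i\E\sup_{t'\le t}D_i(t')^2$. In a network of fixed size, the total intensity is bounded by an affine function of the total spike count. That count is therefore dominated by a linear birth process, which does not explode and has finite moments. Hence $\rho$ is finite and, given $J$, the processes $\mathcal M_j(t)=s_j(t)-\int_0^t\pp{V_j}\,dt'$ are orthogonal square-integrable martingales with predictable variations $\int_0^t\pp{V_j}\,dt'$.

Subtracting Eq.~\eqref{eq:v} from Eq.~\eqref{eq:spk} gives
\begin{align*}
\tau_{\alpha(i)}D_i(t)={}&\int_0^t\Big(-D_i+\sum_jJ_{ij}\big(\pp{V_j}-\pp{v_{\alpha(j)}}\big)\Big)dt'\\
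&+\sum_\beta\Big(\sum_{j\in\beta}J_{ij}-\bar J_{\alpha(i)\beta}\Big)\int_0^t\pp{v_\beta}\,dt'+\sum_jJ_{ij}\mathcal M_j(t).
\end{align*}
We bound the expected squared supremum of each term on $[0,t]$. The first integrand has absolute value at most $|D_i|+K\sum_\beta N_\beta^{-1}\sum_{j\in\beta}|D_j|$, so by Cauchy--Schwarz the first term contributes at most $C_\tau\int_0^t\rho$. In the second term, each bracket is centered with variance at most $K^2/N$ and each integral is deterministic and bounded, giving $C_\tau/N$. By Doob's inequality and $\pp{V_j}\le C_\tau+D_j^2$, the third contributes at most
\[
4\sum_j\frac{K^2}{N_{\alpha(j)}^2}\int_0^t\E\pp{V_j}\,dt'\le\frac{C_\tau}{N}\int_0^t(1+\rho)\,dt' .
\]
Thus $\rho(t)\le C_\tau/N+C_\tau\int_0^t\rho$ on $[0,T]$, and Gronwall's inequality finishes the proof.
\end{proof}

\subsection{The limit of fast inhibition}
\label{app:tau}

Next, we eliminate the inhibitory rate from Eq.~\eqref{eq:v} by an exact identity. Write $v_E=(v_1,\dots,v_n)$.

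\begin{prop}
\label{prop:tau}
Let $v$ and $u$ solve Eqs.~\eqref{eq:v} and \eqref{eq:u} with $u(0)=v_E(0)$. For each $T$ and $v^0$ there is a constant $C$ such that $\sup_{t\le T}\|v_E(t)-u(t)\|\le C\tau$ for all $\tau>0$.
\end{prop}

\begin{proof}
All constants in this proof are independent of $\tau$. Let $R=\sum_{\alpha\in[n]}\pp{v_\alpha}$. Dropping the nonpositive inhibitory term from the excitatory equations gives $R(t)\le C+na\int_0^tR$, so $R\le C$ on $[0,T]$. The inhibitory equation is
\[
\tau\dot v_I=-v_I-\gamma\pp{v_I}+\bar J_{IE}R+b_I .
\]
Its right-hand side is at most $C-v_I$, and it is at least $-v_I$ when $v_I<0$. Hence
\begin{equation}
-|v_I(0)|\,e^{-t/\tau}\le v_I(t)\le C\qquad(t\le T).
\label{eq:vI}
\end{equation}
The same equation can be rewritten as $g\pp{v_I}=\bar J_{IE}R+b_I+\pp{-v_I}-\tau\dot v_I$. Substitute this into
\[
\dot v_E=-v_E+W\pp{v_E}+\big(aR+\bar J_{EI}\pp{v_I}+b_E\big)\one .
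\]
The terms in $R$ cancel by the definition of $a$, leaving
\[
\dot v_E=F(v_E)+\frac{\bar J_{EI}}{g}\big(\pp{-v_I}-\tau\dot v_I\big)\one .
\]
By Eq.~\eqref{eq:vI}, the integral of the last bracket over $[0,t]$ has absolute value at most $\tau|v_I(0)|+\tau|v_I(t)-v_I(0)|\le C\tau$. Since $F$ is Lipschitz, $\|v_E(t)-u(t)\|\le C\tau+C\int_0^t\|v_E-u\|$, and Gronwall's inequality applies.
\end{proof}

Theorem~\ref{thm:main} follows from Propositions~\ref{prop:N} and \ref{prop:tau} by the triangle inequality.

\subsection{An invariant region for the EI-TLN}
\label{app:box}

We now turn to Eq.~\eqref{eq:x}, which preserves the orthant $x\ge0$. We express the inhibitory rate and input on the scale of $S$, and we let $h$ denote the lag of inhibition:
\[
z=\frac{gx_I-b_I}{\bar J_{IE}},\qquad w=\frac{gy_I-b_I}{\bar J_{IE}},\qquad h=S-z .
\]
Then $A=\{x\ge0:(z,w)\in(m,M)^2\}$. The definitions of $y_I$ and $y_\alpha$ become
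\begin{equation}
w=gS-\gamma z=S+\gamma h=z+gh,\qquad y_\alpha=(Wx_E)_\alpha+\theta+ah\quad(\alpha\in[n]).
\label{eq:coords}
\end{equation}
Wherever $y_I\ge0$, we have
\begin{equation}
\tau\dot z=w-z=gh,\qquad \dot w=g\,\big(\dot S-\gamma h/\tau\big).
\label{eq:zw}
\end{equation}

\begin{lem}
\label{lem:sign}
Let $\tau\le\tau^*$ and $x\ge0$. (a) If $w\ge\max(z,M)$, then $\dot w<0$. (b) If $w\le\min(z,m)$, then $\dot w>0$.
\end{lem}

\begin{proof}
Put $\mu=a+(1+\delta)\gamma$, so that $\tau\le\tau^*$ means $n\mu\le\gamma/\tau$. By Eq.~\eqref{eq:coords} and the form of $W$, the quantity
\[
\theta+ah-\lambda(S-x_\alpha)=\lambda x_\alpha+(\theta-\lambda w)+(a+\lambda\gamma)h
\]
is an upper bound for $y_\alpha$ when $\lambda=1-\epsilon$ and a lower bound when $\lambda=1+\delta$. We insert these bounds in $\dot S=-S+\sum_{\alpha\in[n]}\pp{y_\alpha}$.

(a) Here $h\ge0$ and $\theta-(1-\epsilon)w\le0$, so $\pp{y_\alpha}\le(1-\epsilon)x_\alpha+(a+(1-\epsilon)\gamma)h$. Therefore
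\[
\dot S\le-\epsilon S+n\big(a+(1-\epsilon)\gamma\big)h<n\mu h\le\gamma h/\tau .
\]
The middle inequality is strict because $S+\gamma h=w>0$. Since $y_I>0$, Eq.~\eqref{eq:zw} gives $\dot w<0$.

(b) Here $h\le0$, and $\pp{y_\alpha}\ge y_\alpha$ gives
\[
\dot S\ge\delta S+n(1+\delta)(m-w)+n\mu h>n\mu h\ge\gamma h/\tau .
\]
The middle inequality is strict because $w=m$ forces $S\ge m>0$. If $y_I\ge0$, Eq.~\eqref{eq:zw} gives $\dot w>0$. If $y_I<0$, then $\dot S\ge-S$ and $\tau<1$ give $\dot y_I=\bar J_{IE}\dot S+\gamma x_I/\tau\ge-\bar J_{IE}S+\gamma x_I=b_I-y_I>0$.
\end{proof}

\begin{prop}
\label{prop:box}
The set $A$ of Eq.~\eqref{eq:A} lies in $B\cap T_I^+$ and is forward invariant for all $\tau\le\tau^*$.
\end{prop}

\begin{proof}
On $A$ we have $y_I>0$, and $S=(w+\gamma z)/(1+\gamma)$ lies between $z$ and $w$. Thus $A\subseteq B\cap T_I^+$.

Suppose that a trajectory starts in $A$ and first leaves it at time $t$. By Eq.~\eqref{eq:zw}, $z(t)$ is a weighted average of $z(0)$ and past values of $w$, with positive weight on $z(0)$. So $m<z(t)<M$, and $w$ must have reached $M$ from below or $m$ from above. Lemma~\ref{lem:sign} excludes both.
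\end{proof}

\subsection{Response to stimulation of the inhibitory population}
\label{app:paradox}

In the same coordinates, the rescaling found in \cite{lo} is multiplication by a scalar. Tildes denote quantities in the network whose input $b_I$ is replaced by $b_I+\Delta$. The two networks have the same $\tau^*$.

\begin{prop}
\label{prop:paradox}
Let $\tau\le\tau^*$, $b_I+\Delta\ge0$, and $\tilde\theta=\theta+\bar J_{EI}\Delta/g>0$. With $\kappa=\tilde\theta/\theta$, the map
\[
\tilde x_E=\kappa x_E,\qquad \tilde x_I=\kappa x_I+\frac{(1-\kappa)b_I+\Delta}{g}
\]
is a bijection from $A$ to $\tilde A$ that takes solutions to solutions. If $\Delta>0$, then $\tilde x_I(t)<x_I(t)$ for all $t\ge0$ along every solution starting in $A$.
\end{prop}

\begin{proof}
The map multiplies $(x_E,z,\theta)$ by $\kappa$. The inequalities defining $A$ are positively homogeneous in these variables, and so are the equations that hold on $A$:
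\[
\dot x_E=-x_E+\pp{Wx_E+(\theta+ah)\one},\qquad\tau\dot z=gh .
\]
This proves the first claim. Since $(\kappa-1)\bar J_{IE}=-a\Delta/\theta$,
\[
\tilde x_I-x_I=\frac{\Delta+(\kappa-1)\bar J_{IE}z}{g}=\frac{\Delta}{g}\Big(1-\frac{az}{\theta}\Big).
\]
The last bracket is negative because $z>\theta/(1+\delta)\ge\theta/a$.
\end{proof}

Positive drive after stimulation is implicit in \cite{lo}, since a negative $\kappa$ would produce negative rates. For $\Delta>0$ we also have $\tilde y_I\ge\kappa y_I$. The argument then applies to any solution that remains in $B\cap T_I^+$, including those in the region constructed in \cite{lo}.

\subsection{Arbitrary initial rates}
\label{app:global}

Lemma~\ref{lem:sign} holds on the whole orthant, so it also controls trajectories that start outside $A$. Part (ii) below is the reduction of the EI-TLN to the CTLN that is derived formally in \cite{lo}.

\begin{prop}
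\label{prop:global}
Let $\tau\le\tau^*$, and let $x$ solve Eq.~\eqref{eq:x} with $x(0)\ge0$. (i) The trajectory enters $A$ in finite time. (ii) If $X$ solves Eq.~\eqref{eq:ctln} with $X(0)=x_E(0)$, then for each $T$ we have $\sup_{t\le T}\|x_E(t)-X(t)\|\le C\tau$, with $C$ independent of $\tau$.
\end{prop}

\begin{proof}
Fix $L>\max(M,z(0),w(0))$. The rate $x_I$ is a weighted average of $x_I(0)$ and past values of $\pp{y_I}$, so $z<L$ for as long as $w\le L$. By Lemma~\ref{lem:sign}(a), $w$ never reaches $L$. Hence $z,S<L$ for all time, and $x$ is bounded independently of $\tau$.

(i) The $\omega$-limit set $\Omega$ is nonempty, compact, and invariant in both time directions. So wherever $x_I$ or $w$ attains an extreme value on $\Omega$, its time derivative vanishes. For $x_I$ this means $x_I=\pp{y_I}$, and therefore
\[
\min_\Omega y_I\le x_I\le\pp{\max_\Omega y_I}\quad\text{on }\Omega .
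\]
If $\max_\Omega w\ge M$, a maximizer thus has $w\ge z$ and $\dot w=0$, contradicting Lemma~\ref{lem:sign}(a). Likewise $\min_\Omega w\le m$ contradicts Lemma~\ref{lem:sign}(b). So $y_I\in\mathcal I$ on $\Omega$, and the display gives $x_I\in\mathcal I$. Thus $\Omega$ lies in the relatively open set $A$, which the trajectory must enter.

(ii) Let $q=\bar J_{IE}h/g=(\bar J_{IE}S+b_I)/g-x_I$, so that $q\ge-x_I$. Then $\tau\dot x_I=\max(gq,-x_I)$ is at least $q$ when $q\ge0$ and at most $q$ when $q\le0$. The same relation holds between $\tau\dot z$ and $h$. As $\dot S$ is bounded, $\frac{d}{dt}|h|\le C-|h|/\tau$ almost everywhere, which integrates to $\int_0^T|h|\le C\tau$. By Eq.~\eqref{eq:coords}, each $\dot x_\alpha$ with $\alpha\in[n]$ differs from the CTLN vector field at $x_E$ by at most $a|h|$. Gronwall's inequality gives the claim.
\end{proof}

\subsection{Relation between the voltage and rate equations}

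None of the proofs above passes between Eqs.~\eqref{eq:v} and \eqref{eq:x}. The derivation in \cite{lo} does so through the map $v=\bar Jx+b$ of \cite{beer,mf}. That map requires $\bar J$ to commute with the diagonal matrix of time constants, which fails for $\tau\ne1$.

A modified map works for solutions of Eq.~\eqref{eq:x} that stay in $T_I^+$. Set $v_\alpha=y_\alpha$ for $\alpha\in[n]$ and $v_I=x_I+\dot x_I$. Apply $1+d/dt$ to the definition of $y_\alpha$ and to $\tau\dot x_I+gx_I=\bar J_{IE}S+b_I$. The result is Eq.~\eqref{eq:v} with $v_I$ in place of $\pp{v_I}$. In particular $\tau\dot v_I+gv_I\ge0$. So if $v_I(0)\ge0$, then $v_I$ stays nonnegative and $v$ solves Eq.~\eqref{eq:v}.

\end{document}
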